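\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\St}{\operatorname{St}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Landing on Compact Submanifolds by Rounding:\\ A Sharp Bit-Width Threshold for Exact Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the choice between rounding up and rounding down can enforce a manifold constraint. Quantized Riemannian gradient tracking uses this choice to keep its iterates in a region of radius $\mathcal{O}(2^{-N})$ around the manifold, where $N$ is the bit-width. We determine what the best choice achieves. On the Stiefel manifold $\St(d,r)$ with $r\le d^{1/12}$, there is a sharp threshold at $N=2d/(r+1)$, with a window of $\mathcal{O}(r\log d)$ bits. Below it, and down to $N$ of order $\log d$, the entries of a random frame can be rounded up or down so that the result is \emph{exactly} orthonormal. Above it, no choice works. On any compact submanifold of $\R^D$ of codimension $p\le D^{1/6}$, the best rounding on a fine, randomly placed grid lands at distance $\Theta(\sqrt p\,2^{-N-D/p})$. As an application, we obtain a decentralized method whose quantized iterates are exactly feasible and which converges at rate $\mathcal{O}(1/K)$ down to a floor proportional to $4^{-N}$. The results concern the existence of roundings, and we do not give an efficient search for them.
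\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{rthogonality} constraints arise in principal component analysis, dictionary learning and the training of neural networks. When the data are spread over $n$ agents, such tasks take the form
\begin{equation}
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_n,\quad x_i\in\M,
\label{problem}
\end{equation}
where $\M$ is a compact submanifold, most often $\St(d,r)=\{x\in\R^{d\times r}:x^\top x=I_r\}$. Gradient tracking solves (\ref{problem}) at rate $\mathcal{O}(1/K)$ when the agents exchange real matrices \cite{chen2021,deng2023}. Actual messages have a finite bit-width $N$, and ordinary rounding moves a point off $\M$.

Chen et al.\ \cite{qrgt} proposed to make the quantizer work for the constraint. Their method, Q-RGT, selects the floor or the ceiling of each gradient entry according to the direction of the manifold. The iterates are meant to stay in a \emph{quantized region} of radius $\mathcal{O}(2^{-N})$. This radius has the order of an ordinary rounding error, so it does not show what the selection gains. Geometrically, any such rule picks one vertex of a small cube. This suggests a basic question: How close to the manifold is the best vertex, and can it lie exactly on the manifold?

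We answer both parts. Table~\ref{summary} compares the answers with earlier results. The contributions are the following.

\begin{enumerate}
\item We prove a sharp threshold for exact orthogonality. Let $X$ be uniform on $\St(d,r)$, with $d$ large, $r\le d^{1/12}$ and $N\ge3\log_2d+4$. With high probability, an exactly orthonormal up-or-down rounding of $X$ exists if $N\le\frac{2d}{r+1}-Cr\log d$, and none exists if $N\ge\frac{2d}{r+1}+Cr\log d$ (Corollary~\ref{threshold}). Thus it is the coarser grids that permit exact feasibility.
\item More generally, we find the smallest orthogonality error when each entry may move to any of its $m$ nearest grid points (Theorem~\ref{main}). On very fine grids, the nearest exactly orthonormal matrix is at entrywise distance $2^{-N(1-\frac{r+1}{2d}+\mathcal{O}(r^3/d^2))}$ from $X$ (Corollary~\ref{exponent}).
\item For every compact submanifold of small codimension, we determine the distance reached by the best rounding on a randomly placed grid, up to a constant factor (Theorem~\ref{general}). It can be far below the $4^{-N}$ error made by linearizing the constraint.
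\item We construct a quantizer that maps $\St(d,r)$ to itself and has no tangential bias. Gradient tracking with this quantizer keeps its $\mathcal{O}(1/K)$ rate down to the quantization floor (Theorem~\ref{converge}).
\end{enumerate}

These results describe the limits of all rounding rules, whatever their cost. They are asymptotic in the dimension, and the only way we know to find the best vertex is a search that takes exponential time.

\begin{table}[t]
\caption{Comparison of guarantees on a grid of step about $2^{-N}$.}
\centering
\renewcommand\arraystretch{1.25}
\begin{tabular}{ccccc}
\hline
Result & Manifold & Setting & Change per entry & Distance to $\M$\\
\hline
Quantized region \cite{qrgt} & compact & sign rule & $\mathcal{O}(2^{-N})$ & $\mathcal{O}(2^{-N})$\\
Ref.~\cite{sardari} & sphere & every point & $2^{-N/2+o(N)}$ & $0$\\
Ref.~\cite{ggn} & Stiefel, $r\ll d$ & almost every point & about $2^{-N/(2r)}$ & $0$\\
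\hline
Theorem~\ref{general} & compact & random grid & one grid step & $\Theta(\sqrt p\,2^{-N-D/p})$\\
Corollary~\ref{threshold} & Stiefel & random point & one grid step & $0$ below $N\approx2d/(r+1)$\\
Corollary~\ref{exponent} & Stiefel & random point, $N\ge d^2$ & about $2^{-N(1-(r+1)/(2d))}$ & $0$\\
\hline
\end{tabular}
\label{summary}
\end{table}

\section{Related Works}

\subsection{Decentralized Optimization on Compact Submanifolds}

Ref.~\cite{chen2021} analyzed gradient tracking with retractions, and Ref.~\cite{deng2023} did so with projections. Ref.~\cite{hu2024} added compressed communication. The landing method \cite{ablin2022} gives up feasibility along the way, and it has decentralized versions \cite{sun2024,li2026}. The idea of landing through the direction of rounding is due to Ref.~\cite{qrgt}. We take our question from that paper but use none of its convergence estimates. Applying a shared random rotation before quantizing is a standard device \cite{suresh2017}.

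\subsection{Rounding and Random Discrepancy}

Choosing a vertex of a cube close to a random linear subspace is a discrepancy problem. Its optimal value was found by second moment arguments for one constraint \cite{kklo} and for many constraints \cite{costello,tmr}. Our proof of Theorem~\ref{general} adapts those arguments to curved constraints. Ref.~\cite{discquant} applied discrepancy theory to the rounding of network weights.

The closest predecessor of our threshold is the phase transition for integer partitioning \cite{bcp}, which concerns one linear equation with independent coefficients. Our problem has $r(r+1)/2$ quadratic equations, and its data are conditioned to solve the same equations over the reals. Like Ref.~\cite{bcp}, and like the enumeration of partial Hadamard matrices in Ref.~\cite{dll}, we use Fourier inversion on a torus. There is evidence that finding optimal partitions is computationally hard even for one equation \cite{gk}.

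\subsection{Rational Points with Orthogonality Constraints}

Refs.~\cite{schmutz,bahrdt} construct rational points near a given point of a sphere, without prescribing the denominator. For spheres with prescribed denominators, Ref.~\cite{sardari} found the optimal worst-case approximation exponent. Ref.~\cite{variance} found the optimal typical exponent from a variance formula, whose sharp estimation there is confined to $r=1$. For frames with $r\ll d$, the spectral bound of Ref.~\cite[Theorem 1.6]{ggn} reaches accuracy $\epsilon$ at almost every point with a prime-power denominator of size about $\epsilon^{-2r}$. Corollary~\ref{exponent} gives the exponent $1+\frac{r+1}{2d}+\mathcal{O}(r^3/d^2)$ and a matching lower bound, although with probability $1-2/d$ rather than almost surely. None of these works restricts each entry to its floor or ceiling.

\section{Preliminaries}

\subsection{Notations}

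We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius norm, the spectral norm and the largest absolute entry. The largest distance from an entry to $\Z$ is $\|\cdot\|_\TT$. The circle $\TT=\R/\Z$ carries its uniform probability measure, and $\ee(t)=\exp(2\pi\mathrm{i}t)$. Unless stated otherwise, $c$, $C$ and the constants in $\mathcal{O}(\cdot)$ are positive and absolute, and $o(1)$ tends to zero with growing dimension, uniformly in the other parameters. As in Ref.~\cite{qrgt}, the bit-width $N$ corresponds to the grid step $1/q$ with $q=2^N-1$.

\subsection{Riemannian Geometry}

Let $\M$ be a compact $C^2$ submanifold without boundary, with tangent spaces $T_x\M$ and normal spaces $N_x\M$. It is $R$-proximally smooth if $\langle v,y-x\rangle\le\|v\|\|y-x\|^2/(2R)$ for all $x,y\in\M$ and $v\in N_x\M$. Equivalently, its reach is at least $R$ \cite{federer}. We use the following standard consequence \cite{federer,blw}. For each $x\in\M$ there is a $C^2$ map $h$ from the ball of radius $cR$ in $T_x\M$ to $N_x\M$ such that
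\begin{equation}
x+t+h(t)\in\M,\qquad h(0)=0,\qquad\|\mathrm{D}h(t)\|_2\le C\|t\|/R,
\label{graph}
\end{equation}
and this graph contains every point of $\M$ within $cR$ of $x$.

The Stiefel manifold has $R=1$ and codimension $p=r(r+1)/2$. Its nearest point map is $\mathcal{P}(y)=y(y^\top y)^{-1/2}$. Expanding the inverse square root gives
\begin{equation}
\mathcal{P}(x+u)=x+\mathcal{P}_{T_x\M}(u)+\mathcal{O}(\|u\|^2),\qquad x\in\St(d,r),\quad\|u\|\le1/4.
\label{polar}
\end{equation}
Comparing singular values shows that
\begin{equation}
\tfrac13\|y^\top y-I_r\|\le\dist(y,\St(d,r))\le\|y^\top y-I_r\|\qquad\text{if }\|y\|_2\le2.
\label{distance}
\end{equation}

\subsection{Network and Lipschitz Assumption}

The following assumption is needed only for Theorem~\ref{converge}. We put $f=\frac1n\sum_if_i$, $f^*=\min_\M f$ and $\grad f_i(x)=\mathcal{P}_{T_x\M}(\nabla f_i(x))$.

\begin{assumption}\label{assume}
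The mixing matrix $W$ is symmetric and doubly stochastic, with second largest singular value $\sigma_2<1$. Each $\nabla f_i$ is $L$-Lipschitz and has norm at most $L$ on $\M=\St(d,r)$.
\end{assumption}

Then $\grad f_i$ is $CL$-Lipschitz on $\M$. Proximal smoothness also gives
\begin{equation}
f(y)\le f(x)+\langle\grad f(x),y-x\rangle+L\|y-x\|^2,\qquad x,y\in\M.
\label{descent}
\end{equation}

\section{Gradient Tracking with Exactly Feasible Rounding}

\subsection{The Algorithm}

\begin{definition}
(Rounding and Defect) Let $q\ge1$ be an integer and let $m\ge2$ be even. An $m$-rounding of a real matrix $Y$ is an integer matrix $Z$ with $Z_{ab}-\lfloor Y_{ab}\rfloor\in\{1-\frac m2,\dots,\frac m2\}$ for all $a,b$. The defect of $X\in\St(d,r)$ is
\[
\Delta_m(X)=\min\left\{\|Z^\top Z-q^2I_r\|_\infty:\ Z\text{ is an $m$-rounding of }qX\right\}.
\]
\end{definition}

The case $m=2$ is rounding up or down. The defect is an integer, so $\Delta_m(X)<1$ means that some $Z/q$ lies exactly on the manifold. For a worst-case input, no rule improves on a distance of order $1/q$. This is the known repulsion of integer points by rational directions \cite[Section 2]{sardari}.

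\begin{proposition}\label{worst}
If $d\ge2$ and $q\ge100d$, then $\Delta_2(X)\ge q/2$ for some $X\in\St(d,r)$.
\end{proposition}
\begin{proof}
Let the first column of $qX$ be $(q-\frac12,\sqrt{q-1/4},0,\dots,0)$. A $2$-rounding $(z_1,v)$ of this column moves it by at most $\sqrt d\le\sqrt q/10$. Hence $q/2\le\|v\|^2\le1.21q$. The number $z_1^2+\|v\|^2-q^2$ is at least $q/2$ when $z_1=q$, and at most $-q/2$ when $z_1=q-1$.
\end{proof}

We therefore randomize the input. Let $U_1,U_2,\dots$ be independent uniform orthogonal $d\times d$ matrices, known to the sender and the receiver. Given $x\in\St(d,r)$, let $j$ be the first index with $\Delta_2(U_jx)=0$. Choose $Z$ uniformly among the $2$-roundings of $qU_jx$ that satisfy $Z^\top Z=q^2I_r$, and set
\begin{equation}
\mathcal{Q}_N(x)=U_j^\top Z/q.
\end{equation}
The message is $(j,Z)$, and each entry of $Z$ takes $N$ bits and a sign. Below the threshold, Corollary~\ref{threshold} will show that each trial succeeds with probability at least $1-1/d$.

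\begin{proposition}\label{quantizer}
Suppose that $d>r$ and that a trial succeeds with positive probability. Put $\nu=\sqrt{dr}/q$. For every $x\in\St(d,r)$, we have $\mathcal{Q}_N(x)\in\St(d,r)$ and $\|\mathcal{Q}_N(x)-x\|\le\nu$. Moreover, $\E[\mathcal{Q}_N(x)]=\beta x$ for a scalar $\beta$ with $0\le1-\beta\le\nu^2/(2r)$.
\end{proposition}
\begin{proof}
The first two claims hold by construction. Put $X=U_jx$. Given $(X,Z)$, the matrix $U_j^\top$ is uniform among the orthogonal matrices that send $X$ to $x$. Its conditional mean is $xX^\top$, so $\E[\mathcal{Q}_N(x)]=x\,\E[X^\top Z]/q$. Almost surely no entry of $qX$ is an integer. The law of $(X,Z)$ is therefore invariant under simultaneous signed permutations of the columns. It follows that $\E[X^\top Z]$ commutes with all signed permutation matrices and is scalar. Finally, $\E\|\mathcal{Q}_N(x)-x\|^2=2r(1-\beta)$.
\end{proof}

The bias is thus normal to the manifold and of second order. Some bias is unavoidable, because a nonconstant random point of a sphere has its mean strictly inside the sphere.

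Algorithm~\ref{alg} combines this quantizer with projected gradient tracking \cite{deng2023}. Here $[s]_q$ rounds each entry of $s$ to the nearest multiple of $1/q$, and every call of $\mathcal{Q}_N$ uses fresh randomness. The sender still projects before rounding. What is new is that the finite-bit matrix which it stores and sends is itself orthonormal.

\begin{algorithm}[htbp]
\caption{Gradient Tracking with Exactly Feasible Rounding}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A common point $x_{i,0}=x_0\in\St(d,r)$, $s_{i,0}=\grad f_i(x_0)$, a bit-width $N$, a step size $\alpha$.
\FOR{$k=0,1,\dots$, at all agents $i$ simultaneously}
\STATE $x_{i,k+1}=\mathcal{Q}_N\big(\mathcal{P}\big(\sum_jW_{ij}x_{j,k}-\alpha s_{i,k}\big)\big)$
\STATE $s_{i,k+1}=s_{i,k}+\sum_jW_{ij}\big([s_{j,k}]_q-[s_{i,k}]_q\big)+\grad f_i(x_{i,k+1})-\grad f_i(x_{i,k})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical Lemmas}

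Throughout this subsection, $d$ is large, $r\le d^{1/12}$, $m\ge2$ is even and $q\ge(dm)^3$. We put
\[
p=\frac{r(r+1)}2,\qquad\ell=4r^2+2,\qquad d'=d-\ell,\qquad\sigma=\frac q{\sqrt d},\qquad\rho=r^2\log d.
\]
We split $qX$ into its first $d'$ rows $Y_1$ and its last $\ell$ rows $Y_2$. The roundings of $Y_1$ will be shown to realize almost every nearby Gram matrix, up to a prescribed tolerance. This alone says nothing about the one Gram matrix that we need. The role of $Y_2$ is to spread that target so evenly that it avoids the exceptions.

For $\theta=(\theta_{ij})_{i\le j}\in\TT^p$ and a symmetric integer matrix $G$, put $[\theta,G]=\sum_{i\le j}\theta_{ij}G_{ij}$. Let $\Xi=\Xi(\theta)$ be the symmetric matrix with off-diagonal entries $\theta_{ij}$ and diagonal entries $2\theta_{ii}$. Then
\begin{equation}
[\theta,uw^\top+wu^\top]=u^\top\Xi w\pmod1,\qquad u,w\in\Z^r.
\label{bilinear}
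\end{equation}
For an integer $T\ge1$, let $J$ be a symmetric matrix whose entries on and above the diagonal are independent and uniform on $\{0,\dots,T-1\}$. Put $\kappa(\theta)=\E\,\ee([\theta,J])$, so that $\kappa=1$ when $T=1$. Finally, define the set
\[
\mathcal{W}_\theta(H,\eta)=\{w\in\Z^r:\ \|w\|_\infty\le H,\ \|\Xi w\|_\TT\le\eta\}.
\]
Part (b) of the first lemma uses Davenport's shrinking argument \cite{davenport}. We include its proof because we need the dependence on $r$.

\begin{lemma}\label{frequencies}
Let $H\ge1$ and $\eta>0$.

(a) Let $0\le i\le r$ and $p_i=i(i+1)/2$. The integral of $|\kappa|^2$ over those $\theta$ for which $\mathcal{W}_\theta(H,\eta)$ spans a space of dimension $r-i$ is at most $(3H)^{r^2}(2\eta)^{p-p_i}T^{-p_i}$.

(b) If $4rH\eta\le1$ and $15^r/H\le\gamma\le3^r$, then the set of $\theta$ with $|\mathcal{W}_\theta(H,\eta)|\ge\gamma H^r$ has measure at most $(45^r/\gamma)^{2r^2}(\eta/H)^p$.
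\end{lemma}
\begin{proof}
(a) Fix linearly independent integer vectors $w_1,\dots,w_{r-i}$ with entries in $[-H,H]$. There are at most $(3H)^{r^2}$ choices. The real symmetric matrices that annihilate these vectors form a space of dimension $p_i$. Hence $p-p_i$ of the entries of the vectors $\Xi w_j$ are linearly independent integer forms in $\theta$. Complete them to a basis of linear forms by $p_i$ coordinates of $\theta$. Linearly independent integer forms are independent and uniform on $\TT$. Each of the first $p-p_i$ forms lies within $\eta$ of zero with probability at most $2\eta$. The function $|\kappa|^2$ is a product over the coordinates of factors that are at most $1$ and have integral $1/T$. Keeping only the $p_i$ chosen factors proves (a).

(b) Take a real symmetric representative of $\Xi$, and give $(w,v)\in\R^{2r}$ the norm $\max\{\|w\|_\infty/H,\|\Xi w-v\|_\infty/\eta\}$. The integer points of the unit ball correspond one-to-one to the elements of $\mathcal{W}_\theta(H,\eta)$. For two such points, the integer
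\[
v^\top w'-v'^\top w=(v-\Xi w)^\top w'-(v'-\Xi w')^\top w
\]
has absolute value at most $2rH\eta<1$, so it vanishes. These points therefore span an isotropic subspace of a symplectic form, whose dimension is at most $r$.

Put $H'=15^r/\gamma\in[1,H]$ and $t=H'/H$. The unit ball of that subspace is covered by $(5/t)^r$ balls of radius $t/2$. Taking differences within the ball that contains the most points gives
\[
|\mathcal{W}_\theta(H',t\eta)|\ge\gamma(H'/5)^r>(3H')^{r-1}.
\]
A proper subspace of $\R^r$ contains at most $(3H')^{r-1}$ integer points of $[-H',H']^r$. Thus $\mathcal{W}_\theta(H',t\eta)$ spans $\R^r$. Part (a) with $i=0$ and $T=1$ bounds the measure by $(3H')^{r^2}(2H'\eta/H)^p$, and $p\le r^2$.
\end{proof}

\begin{lemma}\label{count}
For every $G$, at most $d^{\mathcal{O}(r^3)}q^{\ell r-2p}$ matrices $Z\in\Z^{\ell\times r}$ satisfy $\|Z\|_\infty\le2q$ and $Z^\top Z=G$.
\end{lemma}
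\begin{proof}
Put $k=\ell/2=2r^2+1$, $H=4q$ and $\eta=1/(4rH)$. Let $g(\theta)=\sum_z\ee([\theta,zz^\top])$, where $z$ runs over the integer points of $[-2q,2q]^r$. By Fourier inversion, the count is at most $\int|g|^{2k}$. This integral counts the pairs of integer $k\times r$ matrices with entries in $[-2q,2q]$ and equal Gram matrices. The sum $A$ and the difference $B$ of such a pair have entries in $[-H,H]$ and satisfy $A^\top B+B^\top A=0$.

The function $u\mapsto\sin^2(\pi\eta u)/(2\eta u)^2$ on $\Z$ is nonnegative, and it is at least $1$ for $|u|\le H$. Its Fourier transform is bounded by $3/\eta$ and is supported within $\eta$ of zero. Weight each entry of $A$ by this function, and sum over all integer $A$. By (\ref{bilinear}), the number of pairs $(A,B)$ is at most
\[
(3/\eta)^{kr}\int|\mathcal{W}_\theta(H,\eta)|^k\,\mathrm{d}\theta.
\]
We always have $|\mathcal{W}_\theta(H,\eta)|\le3^rH^r$. For $0<\gamma\le3^r$, the set where $|\mathcal{W}_\theta(H,\eta)|\ge\gamma H^r$ has measure at most $(45^r/\gamma)^{2r^2}H^{-2p}$. This follows from Lemma~\ref{frequencies}(b) if $\gamma\ge15^r/H$, and the bound exceeds $1$ otherwise. Since $k-1=2r^2$, the last integral is at most $k\,3^r45^{2r^3}H^{kr-2p}$, which proves the lemma.
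\end{proof}

Let $y_a^\top$ be the rows of $Y_1$. Let $F$ have the entries $\lfloor(Y_1)_{ab}\rfloor+\frac12-(Y_1)_{ab}$, so that $Y_1+F$ is the center of the grid cell of $Y_1$. For a large absolute constant $C_0$, we call $Y_1$ \emph{regular} if
\begin{equation}
\max_a\|y_a\|\le C_0\sigma\sqrt\rho,\qquad\|Y_1^\top F\|_2\le C_0q\sqrt\rho,\qquad q^2d^{-4}I_r\preceq q^2I_r-Y_1^\top Y_1\preceq C_0\sigma^2\rho I_r.
\label{regular}
\end{equation}
Note that $q^2I_r-Y_1^\top Y_1=Y_2^\top Y_2$. By the \emph{Gaussian law} of $Y_1$ we mean the law with independent $\mathcal{N}(0,\sigma^2)$ entries.

\begin{lemma}\label{haar}
Let $X$ be uniform on $\St(d,r)$.

(a) The density of $Y_1$ is at most $d^{2r^2}$ times that of the Gaussian law.

(b) $Y_1$ is regular with probability $1-\mathcal{O}(d^{-2})$.

(c) Let $Z_2$ be a uniformly random $m$-rounding of $Y_2$. For regular $Y_1$ and every $G$,
\[
\mathbb{P}(Z_2^\top Z_2=G\mid Y_1)\le d^{\mathcal{O}(r^3)}(qm)^{-p}.
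\]
\end{lemma}
\begin{proof}
(a) The matrix $qX$ is a matrix of independent $\mathcal{N}(0,\sigma^2)$ entries conditioned to have Gram matrix $q^2I_r$. The ratio of the two densities is therefore $\mathsf{w}_\ell(dI_r-Y_1^\top Y_1/\sigma^2)/\mathsf{w}_d(dI_r)$, where
\[
\mathsf{w}_k(S)=\frac{(\det S)^{(k-r-1)/2}\exp(-\operatorname{tr}S/2)}{2^{kr/2}\pi^{r(r-1)/4}\prod_{i=0}^{r-1}\Gamma(\frac{k-i}2)},\qquad S\succ0,
\]
is the Wishart density. For $k=\ell$ and $u=(\ell-r-1)/2$, the numerator is at most $(2u/e)^{ur}$, and each Gamma factor is at least $\Gamma(u+1)\ge(u/e)^u$. Thus $\mathsf{w}_\ell\le1$. For $k=d$, each Gamma factor is at most $(d/2e)^{d/2}$, so $\mathsf{w}_d(dI_r)\ge d^{-p}\pi^{-r^2/4}\ge d^{-2r^2}$.

(b) Write $X=A(A^\top A)^{-1/2}$ with $A$ standard Gaussian. By the usual Gaussian tail bounds \cite{vershynin}, the following hold with probability $1-\mathcal{O}(d^{-2})$. The singular values of $A$ lie in $[\sqrt d/2,2\sqrt d]$, every row has norm $\mathcal{O}(\sqrt\rho)$, and the block $A_2$ of the last $\ell$ rows has spectral norm $\mathcal{O}(\sqrt\rho)$. If $A_2$ has a singular value below $1/d$, then one of its columns lies within $\sqrt r/d$ of the span of the others. This has probability $\mathcal{O}(r(\sqrt r/d)^6)$, since $\ell-r+1\ge6$. The first and third conditions in (\ref{regular}) follow.

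For the second condition, use the Gaussian law. A row $F_a^\top$ of $F$ has independent, symmetric and bounded entries. The function $y\mapsto\lfloor y\rfloor+\frac12-y$ has an antiderivative bounded by $1/8$, so integration by parts gives $\|\E[y_aF_a^\top]\|_2\le1$. For unit vectors $u,v$, the product $(u^\top y_a)(v^\top F_a)$ of two sub-Gaussian variables has sub-exponential norm $\mathcal{O}(\sigma)$. Apply Bernstein's inequality to the sum over $a$, and take a union bound over $\frac14$-nets of size $9^r$ for $u$ and $v$ \cite{vershynin}. For large $C_0$, the second condition fails with probability at most $e^{-4\rho}=d^{-4r^2}$. Now apply (a).

(c) Given $Y_1$, we have $Y_2=OS^{1/2}$, where $S=q^2I_r-Y_1^\top Y_1$ and $O$ is uniform on $\St(\ell,r)$. By (\ref{graph}), the projection of this manifold onto a tangent space contains a ball of radius $c$. So the manifold contains at least $(c/4t)^{\ell r-p}$ points at mutual distance at least $4t$. By invariance, $O$ lies in any given ball of radius $t$ with probability at most $(Ct)^{\ell r-p}$. A fixed matrix $Z$ can be an $m$-rounding of $Y_2$ only if $\|Z\|_\infty\le2q$ and $\|O-ZS^{-1/2}\|\le md^3/q$. Hence
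\[
\mathbb{P}(Z_2=Z\mid Y_1)\le m^{-\ell r}(Cmd^3/q)^{\ell r-p}.
\]
Multiplying by the count in Lemma~\ref{count} proves (c).
\end{proof}

We next count the roundings of $Y_1$. A uniformly random one has rows
\[
z_a=c_a+V\varepsilon_a,\qquad c_a=y_a+F_a,\qquad V=\sqrt{(m^2-1)/12}\in[m/4,m].
\]
The entries of the vectors $\varepsilon_a$ are independent and symmetric, have variance $1$, and are bounded by $2$. Our target is not at the center of the distribution of $\sum_az_az_a^\top$, so we apply an exponential tilt. Let $\mathcal{L}$ be the set of symmetric matrices $\Lambda$ with entries in $(qd)^{-1}\Z$ and $\|\Lambda\|_2\le3C_0\sqrt\rho/q$. It has $d^{\mathcal{O}(r^2)}$ elements. For $\Lambda\in\mathcal{L}$, define
\begin{equation}
\mu_\Lambda(G)=\E_{\varepsilon,J}\Big[\exp\Big(\sum_a\varepsilon_a^\top\Lambda y_a\Big)\,\mathbf{1}\Big\{\sum_az_az_a^\top+J=G\Big\}\Big].
\label{mu}
\end{equation}
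Then $\mu_\Lambda(G)=\int\hat\mu_\Lambda(\theta)\ee(-[\theta,G])\,\mathrm{d}\theta$, where
\[
\hat\mu_\Lambda=\kappa\prod_{a=1}^{d'}\varphi_a,\qquad\varphi_a(\theta)=\E_\varepsilon\big[\exp(\varepsilon_a^\top\Lambda y_a)\,\ee([\theta,z_az_a^\top])\big].
\]
We divide $\TT^p$ into the major arcs $\mathfrak{M}=\{\theta:\|\Xi\|_\TT\le\rho/(qm)\}$ and their complement. The number $2d/(r+1)$ comes from the following estimate on the complement.

\begin{lemma}\label{minor}
For every $C_2>0$ there is $C_1>0$ with the following property. If $d$ is large and
\begin{equation}
1\le q/T\le m^{2d/(r+1)}(dm)^{-C_1r},
\label{Tcondition}
\end{equation}
then for every $\Lambda\in\mathcal{L}$, under the Gaussian law of $Y_1$,
\[
\E\int_{\TT^p\setminus\mathfrak{M}}|\hat\mu_\Lambda|^2\le d^{-C_2r^3}(qm)^{-p}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one row.} If $g$ is Gaussian with variance $\sigma^2$ and any mean, then
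\begin{equation}
|\E\,\ee(v\lfloor g\rfloor)|\le\psi(v):=(1+c\sigma^2\|v\|_\TT^2)^{-1/2}.
\label{psi}
\end{equation}
Indeed, $\lfloor g\rfloor$ has a unimodal distribution with atoms at most $1/\sigma$. Summation by parts bounds the left side by $1/(\sigma\|v\|_\TT)$, which suffices when $\sigma\|v\|_\TT\ge2$. In the other case, take an independent copy $g'$. With probability at least $c$ we have $\sigma/8\le|\lfloor g\rfloor-\lfloor g'\rfloor|\le\sigma/4$. The square of the left side equals $\E\cos(2\pi v(\lfloor g\rfloor-\lfloor g'\rfloor))$, so it is at most $1-c\sigma^2\|v\|_\TT^2$.

We use the same formula for $\psi$ on vectors. Expand $|\varphi_a|^2$ with two independent copies $\varepsilon,\varepsilon'$, and put $w=V(\varepsilon-\varepsilon')\in\Z^r$. By (\ref{bilinear}), the phase depends on $y_a$ only through $\lfloor y_a\rfloor^\top\Xi w$. The weight $\exp((\varepsilon+\varepsilon')^\top\Lambda y_a)$ shifts the mean of $y_a$, and it multiplies the total mass by at most $\exp(8r\sigma^2\|\Lambda\|_2^2)$. The rows are independent and $8rq^2\|\Lambda\|_2^2=\mathcal{O}(r\rho)$. Therefore (\ref{psi}) gives
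\begin{equation}
\E|\hat\mu_\Lambda(\theta)|^2\le d^{\mathcal{O}(r^3)}|\kappa(\theta)|^2\lambda(\theta)^{d'},\qquad\lambda(\theta):=\E_w\psi(\Xi w).
\label{lambda}
\end{equation}
The entries of $w$ are independent, lie in $[-m,m]$, and have atoms at most $1/m$.

\emph{Step 2: frequencies of deficient rank.} Put $\eta_0=Cdm^r/\sigma$, so that $\psi(v)\le m^{-r}/d$ whenever $\|v\|_\TT>\eta_0$. Let $\mathcal{A}_i$ be the set of $\theta$ for which $\mathcal{W}_\theta(m,\eta_0)$ spans a space of dimension $r-i$. On such a space, some $i$ coordinates are determined by the others. So $w$ lies in it with probability at most $m^{-i}$, and $\lambda\le(1+1/d)m^{-i}$ on $\mathcal{A}_i$. Lemma~\ref{frequencies}(a) yields
\[
\int_{\mathcal{A}_i}|\kappa|^2\lambda^{d'}\le(dm)^{\mathcal{O}(r^3)}(qm)^{-p}\Big[(q/T)^{(i+1)/2}m^{-d'}\Big]^i.
\]
For $i=r$, condition (\ref{Tcondition}) bounds the last factor by $m^{\ell r}(dm)^{-C_1r^3/2}$. For $1\le i<r$, it bounds the bracket by $m^{\ell-d/(r+1)}$, which is at most $(dm)^{-C_1r^3}$ for large $d$. Thus the sets $\mathcal{A}_1,\dots,\mathcal{A}_r$ contribute at most $(dm)^{(C-C_1/2)r^3}(qm)^{-p}$ in total.

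\emph{Step 3: frequencies of full rank.} We claim that
\begin{equation}
\int_{\mathcal{A}_0}\lambda^{d'/2}\le d^{\mathcal{O}(r^4)}(qm)^{-p}.
\label{fullrank}
\end{equation}
By Lemma~\ref{frequencies}(a) with $T=1$, the measure of $\mathcal{A}_0$ is at most $(dm)^{\mathcal{O}(r^3)}(qm)^{-p}$. This proves (\ref{fullrank}) if $m<60^{2r}$. For $m\ge60^{2r}$, it handles the part of $\mathcal{A}_0$ where $\lambda\le m^{-1/2}$, since the integrand there is at most $m^{-d'/4}$.

For the remaining part, suppose that $\lambda(\theta)\ge\gamma\ge m^{-1/2}/2$. Then $\|\Xi w\|_\TT\le C/(\gamma\sigma)$ with probability at least $\gamma/2$, so $|\mathcal{W}_\theta(m,C/(\gamma\sigma))|\ge\gamma m^r/2$. Lemma~\ref{frequencies}(b) applies because $m\ge60^{2r}$ and $q\ge(dm)^3$. It bounds the measure of these $\theta$ by $d^{\mathcal{O}(r^3)}\gamma^{-3r^2}(qm)^{-p}$. Summing over the ranges $2^{-j-1}<\lambda\le2^{-j}$ proves (\ref{fullrank}), because $d'/2\ge3r^2+1$.

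Now let $\theta\notin\mathfrak{M}$ and put $t=\rho/\sqrt d\le1$. Some entry satisfies $\|\Xi_{bb'}\|_\TT>t/(\sigma m)$. Take $j=1$ if $\|\Xi_{bb'}\|_\TT\ge1/m$, and $j=m/2$ otherwise. In both cases $\|j\Xi_{bb'}\|_\TT\ge t/(2\sigma)$. Condition on all entries of $\varepsilon$ and $\varepsilon'$ except entry $b'$ of $\varepsilon$. Then $w_{b'}$ is uniform on $m$ consecutive integers, which split into pairs at distance $j$. At least one member of each pair gives $\|(\Xi w)_b\|_\TT\ge t/(4\sigma)$. Hence $\lambda\le1-ct^2$, and $\lambda^{d'/2}\le\exp(-c\rho^2)$.

Together with (\ref{fullrank}), this bounds the contribution of $\mathcal{A}_0\setminus\mathfrak{M}$ by $d^{(C-c\log d)r^4}(qm)^{-p}$. Inserting this and the bound of Step 2 into (\ref{lambda}) proves the lemma for large $C_1$.
\end{proof}

\begin{lemma}\label{major}
Let $Y_1$ be regular and let $T\le q/d$. There is $\Lambda\in\mathcal{L}$, depending only on $Y_1$, such that for every $m$-rounding $Z_2$ of $Y_2$ and $G=q^2I_r-Z_2^\top Z_2$,
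\[
\operatorname{Re}\int_{\mathfrak{M}}\hat\mu_\Lambda(\theta)\,\ee(-[\theta,G])\,\mathrm{d}\theta\ge\frac1{10}(dqm)^{-p}.
\]
\end{lemma}
\begin{proof}
Put $B=Y_1^\top F+F^\top Y_1$. Obtain $\Lambda$ by rounding the entries of $-B/(2Vq^2)$ to the nearest multiples of $1/(qd)$. By (\ref{regular}), $\Lambda\in\mathcal{L}$.

On $\mathfrak{M}$, take the real representative of $\Xi$ with $\|\Xi\|_\infty\le\rho/(qm)$. The set $\mathfrak{M}$ has $2^r$ components, indexed by the set $I$ of those $i$ for which $\theta_{ii}$ is near $1/2$. On the component $I$,
\[
\ee([\theta,zz^\top])=(-1)^{\sum_{i\in I}z_i}\,\ee(z^\top\Xi z/2).
\]
Define $h_{ab}=(\Lambda y_a)_b$ and $\omega_{ab}=2\pi V(\Xi c_a)_b$. By (\ref{regular}) and $\|Y_1\|_2\le q$,
\begin{equation}
\|h\|_\infty=\mathcal{O}\Big(\frac\rho{\sqrt d}\Big),\qquad\|\omega\|_\infty=\mathcal{O}\Big(\sqrt{\frac{r\rho^3}d}\Big),\qquad\|h\|^2=\mathcal{O}(r\rho),\qquad\|\omega\|=\mathcal{O}(qm\|\Xi\|)=\mathcal{O}(r\rho).
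\label{sizes}
\end{equation}
In particular, $r\|h\|_\infty+r\|\omega\|_\infty=o(1)$. Also $V^2\varepsilon_a^\top\Xi\varepsilon_a=\mathcal{O}(r^2\rho m/q)=\mathcal{O}(d^{-2})$.

If $I\ne\emptyset$, the sign above has mean zero because $m$ is even. The other factors in $\varphi_a$ multiply to $(1+o(1))\ee(c_a^\top\Xi c_a/2)$, so $|\varphi_a|\le1/2$. These components contribute at most $2^{-d'}(2\rho/(qm))^p=o((dqm)^{-p})$.

On the component $I=\emptyset$, we have $[\theta,G]=\langle\Xi,G\rangle/2$ and $\kappa=1+o(1)$. Moreover,
\[
\varphi_a=(1+\mathcal{O}(d^{-2}))\,\ee(c_a^\top\Xi c_a/2)\prod_{b=1}^r\chi(h_{ab}+\mathrm{i}\omega_{ab}),
\]
where $\chi$ is the moment generating function of one entry of $\varepsilon_a$. In a fixed disc around zero, $\log\chi(u)=u^2/2+\mathcal{O}(|u|^4)$ is an even analytic function with real coefficients, bounded uniformly in $m$. For small real $h$ and $\omega$, it follows that
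\[
\operatorname{Re}\log\chi(h+\mathrm{i}\omega)\ge-\omega^2,\qquad\operatorname{Im}\log\chi(h+\mathrm{i}\omega)=h\omega+\mathcal{O}\big(|h\omega|(h^2+\omega^2)\big).
\]
By (\ref{sizes}), the error terms sum to $\mathcal{O}(r^{5/2}\rho^{9/2}/d)$, which is $o(1)$ because $r\le d^{1/12}$. So the integrand has modulus at least $(1-o(1))\exp(-\|\omega\|^2)$, and its argument is
\begin{equation}
\pi\big\langle\Xi,\ Y_1^\top Y_1-G+B+F^\top F\big\rangle+\sum_{a,b}h_{ab}\omega_{ab}+o(1).
\label{phase}
\end{equation}

We show that (\ref{phase}) is $o(1)$. The matrix $Y_1^\top Y_1-G=Z_2^\top Z_2-Y_2^\top Y_2$ has norm $\mathcal{O}(\sigma m\sqrt{\rho r^3})$. It contributes $\mathcal{O}(r^{5/2}\rho^{3/2}/\sqrt d)=o(1)$. The term $F^\top F$ contributes $\mathcal{O}(r^2\rho d/q)=o(1)$. By (\ref{regular}), $\|(Y_1+F)^\top Y_1-q^2I_r\|_2=\mathcal{O}(q^2\rho/d)$, and hence
\[
\sum_{a,b}h_{ab}\omega_{ab}=2\pi V\operatorname{tr}\big(\Lambda\Xi(Y_1+F)^\top Y_1\big)=2\pi Vq^2\langle\Xi,\Lambda\rangle+\mathcal{O}(r^{3/2}\rho^{5/2}/d).
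\]
What remains is $\pi\langle\Xi,B+2Vq^2\Lambda\rangle$, which is $\mathcal{O}(r^2\rho/d)$ by the choice of $\Lambda$.

Thus the integrand has positive real part on the whole component $I=\emptyset$. Where $\|\Xi\|_\infty\le1/(dqm)$, we have $\|\omega\|=o(1)$, so the real part is at least $1/2$. That region has measure at least $(dqm)^{-p}$, and the lemma follows.
\end{proof}

\subsection{Feasibility Analysis}

We can now prove the main theorem.

\begin{theorem}\label{main}
There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $1\le r\le d^{1/12}$, let $m\ge2$ be even, and let $q\ge(dm)^3$ be an integer. If $X$ is uniform on $\St(d,r)$, then with probability at least $1-1/d$,
\begin{equation}
d^{-Cr}\frac q{m^{2d/(r+1)}}-1\ \le\ \Delta_m(X)\ <\ (dm)^{Cr}\frac q{m^{2d/(r+1)}}.
\label{law}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Put $t=d^{-Cr}qm^{-2d/(r+1)}$. We may assume that $t>1$. At most $(2t)^p$ symmetric integer matrices have all entries in $[-(t-1),t-1]$. Let $Z$ be a uniformly random $m$-rounding of $qX$, and condition on a regular $Y_1$ and on its rounding. By Lemma~\ref{haar}(c), $Z^\top Z-q^2I_r$ is one of these matrices with probability at most $(2t)^pd^{\mathcal{O}(r^3)}q^{-p}$. There are $m^{dr}$ roundings, and $dr=2dp/(r+1)$. Therefore
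\[
\mathbb{P}\big(Y_1\text{ is regular and }\Delta_m(X)\le t-1\big)\le m^{dr}(2t)^pd^{\mathcal{O}(r^3)}q^{-p}=d^{\mathcal{O}(r^3)-Crp}.
\]
This is at most $d^{-2}$ for large $C$.

\emph{Upper bound.} Let $C_2$ be a large absolute constant, take $C_1$ from Lemma~\ref{minor}, and put
\[
T=\big\lceil(dm)^{C_1r}qm^{-2d/(r+1)}\big\rceil.
\]
For large $d$ we have $T\le q/d$, and (\ref{Tcondition}) holds. Let $\mathcal{B}(Y_1)$ be the set of symmetric integer matrices $G$ such that, for some $\Lambda\in\mathcal{L}$,
\[
\Big|\int_{\TT^p\setminus\mathfrak{M}}\hat\mu_\Lambda(\theta)\,\ee(-[\theta,G])\,\mathrm{d}\theta\Big|\ge\frac1{10}(dqm)^{-p}.
\]
Parseval's identity gives $|\mathcal{B}(Y_1)|\le100(dqm)^{2p}\sum_{\Lambda\in\mathcal{L}}\int_{\TT^p\setminus\mathfrak{M}}|\hat\mu_\Lambda|^2$. By Lemma~\ref{minor} and Lemma~\ref{haar}(a),
\[
\E|\mathcal{B}(Y_1)|\le d^{\mathcal{O}(r^3)-C_2r^3}(qm)^p.
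\]
Choose a uniformly random $m$-rounding $Z_2$ of $Y_2$, and put $G=q^2I_r-Z_2^\top Z_2$. By Lemma~\ref{haar}(c),
\[
\mathbb{P}\big(Y_1\text{ is regular and }G\in\mathcal{B}(Y_1)\big)\le d^{\mathcal{O}(r^3)}(qm)^{-p}\,\E|\mathcal{B}(Y_1)|\le d^{-2}.
\]
The last step holds for large $C_2$, since the implied constants do not depend on it.

If $Y_1$ is regular and $G\notin\mathcal{B}(Y_1)$, then Lemma~\ref{major} gives $\mu_\Lambda(G)>0$ for some $\Lambda$. By (\ref{mu}), some $m$-rounding $Z_1$ of $Y_1$ satisfies $\|Z_1^\top Z_1-G\|_\infty\le T-1$. Stacking $Z_1$ and $Z_2$ shows that $\Delta_m(X)\le T-1$. By Lemma~\ref{haar}(b), the total failure probability is $\mathcal{O}(d^{-2})$.
\end{proof}

\begin{corollary}\label{threshold}
(Sharp Threshold) Let $d$, $r$ and $X$ be as in Theorem~\ref{main}, and let $q=2^N-1$ with $N\ge3\log_2d+4$. For an absolute constant $C$, the following hold with probability at least $1-1/d$.

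(a) If $N\le\frac{2d}{r+1}-Cr\log d$, the entries of $X$ can be rounded up or down to multiples of $1/q$ so that the result lies exactly on $\St(d,r)$.

(b) If $N\ge\frac{2d}{r+1}+Cr\log d$, no such rounding lies on $\St(d,r)$. The best one is at a distance from it that is within a factor $d^{\mathcal{O}(r)}$ of $2^{-N-2d/(r+1)}$.
\end{corollary}
\begin{proof}
Take $m=2$ in (\ref{law}). In case (a), the integer $\Delta_2(X)$ is less than $1$. In case (b), it is positive and within a factor $d^{\mathcal{O}(r)}$ of $2^{N-2d/(r+1)}$. Divide by $q^2$ and use (\ref{distance}).
\end{proof}

\begin{corollary}\label{exponent}
Let $d$, $r$ and $X$ be as in Theorem~\ref{main}, with $d$ large, and let $q\ge2^{d^2}-1$ be an integer. With probability at least $1-2/d$,
\[
\min\big\{\|X-Z/q\|_\infty:\ Z\in\Z^{d\times r},\ Z^\top Z=q^2I_r\big\}=q^{-1+\frac{r+1}{2d}+\mathcal{O}(r^3/d^2)}.
\]
\end{corollary}
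\begin{proof}
Let $m_\pm$ be an even integer nearest to $q^{(1\pm C'r^2/d)(r+1)/(2d)}$, where $C'$ is a large absolute constant. For large $d$ we have $m_\pm\ge2^{d/2}$ and $(dm_\pm)^3\le q$. We also have $(dm_\pm)^{Cr}\le q^{4Cr^2/d}$ and $m_\pm^{2d/(r+1)}=(1+o(1))q^{1\pm C'r^2/d}$. So (\ref{law}) gives $\Delta_{m_+}(X)=0$ and $\Delta_{m_-}(X)>0$. The minimum therefore lies between $(m_-/2-1)/q$ and $m_+/(2q)$.
\end{proof}

The number $2d/(r+1)$ is the ratio of the ambient dimension to the codimension. The same ratio governs other submanifolds, although they need not contain grid points. For $\delta>0$, consider the grid $\delta U(\Z^D+u)$, where $U$ is a uniform orthogonal matrix and $u$ is an independent uniform point of $[0,1)^D$. Let $\Omega(x)$ be the least distance to $\M$ among the $2^D$ vertices of the cell that contains $x$.

\begin{theorem}\label{general}
For every $\gamma\in(0,1)$ there are constants $C_\gamma$ and $D_\gamma$ with the following property. Let $\M\subset\R^D$ be an $R$-proximally smooth compact $C^2$ submanifold of codimension $p$, with $D\ge D_\gamma$ and $1\le p\le D^{1/6}$. Let $0<\delta\le RD^{-6}$ and $\dist(x,\M)\le\delta$. Then with probability at least $1-\gamma$,
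\[
C_\gamma^{-1}\,\delta\sqrt p\,2^{-D/p}\le\Omega(x)\le C_\gamma\,\delta\sqrt p\,2^{-D/p}.
\]
\end{theorem}
\begin{proof}
In this proof, constants may depend on $\gamma$. Rescale so that $\delta=1$, and place the origin at the point of $\M$ nearest to $x$. Then $x\in N_0\M$, $\|x\|\le1$ and $R\ge D^6$. The vertices are $x+U(a+\varepsilon/2)$ with $\varepsilon\in\{\pm1\}^D$, where $a$ is uniform on $[-\frac12,\frac12]^D$ and independent of $U$. With probability $1-o(1)$, both $\|a\|^2$ and $\sum_i(\frac12-|a_i|)^2$ are at least $D/13$. Fix such an $a$.

With $h$ as in (\ref{graph}), put $\Psi(v)=\mathcal{P}_{N_0\M}(v)-h(\mathcal{P}_{T_0\M}(v))$. On the ball of radius $4\sqrt D$, the map $h$ has size $\mathcal{O}(D^{-5})$ and Lipschitz constant $\mathcal{O}(D^{-11/2})$. Hence
\begin{equation}
\tfrac12\|x+\Psi(v)\|\le\dist(x+v,\M)\le\|x+\Psi(v)\|\qquad\text{for }\|v\|\le\sqrt D.
\label{residual}
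\end{equation}

\emph{Step 1: curvature hardly changes densities.} Take $k\le3$ vectors $u_i$ of norm at most $\sqrt D$, whose Gram matrix satisfies $\Sigma\succeq cI_k$. Let $g_\Sigma$ be the density of a $p\times k$ matrix with independent $\mathcal{N}(0,\Sigma/D)$ rows. We claim that, on the set $\|z\Sigma^{-1/2}\|\le1/4$, the matrix $[\Psi(Uu_1),\dots,\Psi(Uu_k)]$ has a density which satisfies the following.
\begin{enumerate}
\item[(i)] It is at most $2g_\Sigma(0)$.
\item[(ii)] It equals $(1+o(1))g_\Sigma(z)$ when $\|z\Sigma^{-1/2}\|^2=\mathcal{O}(p/D)$.
\end{enumerate}
Indeed, $U[u_1,\dots,u_k]\Sigma^{-1/2}$ is uniform on $\St(D,k)$. By the Wishart formula in the proof of Lemma~\ref{haar} and by $p^2=o(D)$, its normal block $A$ has density
\[
(1+o(1))(D/2\pi)^{pk/2}\det(I_k-A^\top A)^{(D-p-k-1)/2}.
\]
Its tangential block is $O(I_k-A^\top A)^{1/2}$, where $O$ is a uniform frame independent of $A$. Given $O$, the matrix $[\Psi(Uu_i)]_i\Sigma^{-1/2}$ equals $A+E(A)$. Here $E=\mathcal{O}(D^{-5})$ everywhere, and the derivative of $E$ is $\mathcal{O}(D^{-5})$ on the convex set $\|A\|\le1/2$. On that set, $A\mapsto A+E(A)$ is injective and has Jacobian $1+o(1)$. By the contraction principle its image covers the ball of radius $1/4$, and no other $A$ maps into that ball. Changing variables and averaging over $O$ proves (i) and (ii).

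\emph{Step 2: lower bound.} Every $\varepsilon$ satisfies $\|a+\varepsilon/2\|^2\ge D/13$. By (i) and (\ref{residual}), a given vertex is within $\eta\le1$ of $\M$ with probability at most $(C\eta/\sqrt p)^p$. A union bound over the $2^D$ vertices shows that the lower bound fails with probability at most $\gamma/4$, if $C_\gamma$ is large.

\emph{Step 3: upper bound.} Put $\eta=C_\gamma\sqrt p\,2^{-D/p}$, and let $\mathsf{v}$ be the volume of a ball of radius $\eta$ in $\R^p$. Let $b=\Psi(Ua)$. Since $\E\|b\|^2=\mathcal{O}(p)$, there is $t=t(\gamma)\ge1$ such that $(\|b\|+1)^2\le tp$ with probability at least $1-\gamma/4$. Condition on such a value of $b$.

Let $\mathcal{E}$ consist of the sign vectors whose first $n_0=\lceil100tp\rceil$ entries equal $1$ and which satisfy $|\langle\varepsilon,a\rangle|\le2\sqrt D$. By Chebyshev's inequality, $|\mathcal{E}|\ge2^{D-n_0-1}$. Call $\varepsilon\in\mathcal{E}$ successful if $\|x+\Psi(U(a+\varepsilon/2))\|\le\eta$, and let $S$ be the number of successful vectors. Apply (ii) to $(a)$ and to $(a,a+\varepsilon/2)$. Each $\varepsilon$ succeeds with conditional probability $(1+o(1))\pi_0$, where
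\[
\pi_0=\mathsf{v}\,(2/\pi)^{p/2}\exp(-2\|b+x\|^2).
\]
Suppose that $|\langle\varepsilon,\varepsilon'\rangle|\le D^{3/5}$. Then the inner products among $a$, $\varepsilon$ and $\varepsilon'$, divided by $D$, are $\mathcal{O}(D^{-2/5})=o(1/p)$. By (ii) for $(a,a+\varepsilon/2,a+\varepsilon'/2)$, both vectors succeed with conditional probability $(1+o(1))\pi_0^2$.

For any other pair $\varepsilon\ne\varepsilon'$ in $\mathcal{E}$, put $w_\pm=(\varepsilon\pm\varepsilon')/2$. These vectors are orthogonal, with $\|w_-\|^2\ge1$, $\|w_+\|^2\ge n_0$ and $\|w_+\|^2+\|w_-\|^2=D$. Also $|\langle w_\pm,a\rangle|\le\min\{2\sqrt D,\|w_\pm\|^2/2\}$, so their cosines with $a$ are $o(1)$. The triple $(a,a+\varepsilon/2,a+\varepsilon'/2)$ is a fixed invertible combination of $(a,w_-,w_+)$. Its Gram matrix thus satisfies $\Sigma\succeq cI_3$ and $\det\Sigma\ge cD^2$. For $z=[b,z_1,z_2]$ with $\|z_i+x\|\le\eta$,
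\[
\|z\Sigma^{-1/2}\|^2=(1+o(1))\Big(\frac{\|b\|^2}{\|a\|^2}+\frac{\|z_1-z_2\|^2}{\|w_-\|^2}+\frac{\|z_1+z_2-2b\|^2}{\|w_+\|^2}\Big)\le\frac1{25}+o(1).
\]
So (i) applies. The density of $b$ is at least $e^{-\mathcal{O}(p)}$ by (ii), and hence both vectors succeed with conditional probability at most $D^{\mathcal{O}(p)}\pi_0^2$. By Hoeffding's inequality, these pairs form a fraction at most $\exp(\mathcal{O}(p)-D^{1/5}/2)$ of $\mathcal{E}^2$. Their contribution is negligible because $p\le D^{1/6}$.

Chebyshev's inequality now gives $\mathbb{P}(S=0\mid b)\le o(1)+1/\E[S\mid b]$. Moreover $\E[S\mid b]\ge2^D(c\eta/\sqrt p)^p=(cC_\gamma)^p$, with $c$ depending only on $t$. For large $C_\gamma$ and $D$, the probability that $S=0$ is at most $\gamma/4$. By (\ref{residual}), a successful vector gives a vertex within $\eta$ of $\M$.
\end{proof}

\subsection{Convergence Analysis}

It remains to analyze Algorithm~\ref{alg}. Given Proposition~\ref{quantizer}, the argument follows the usual pattern for gradient tracking \cite{chen2021,deng2023}. Bars denote averages over the agents. Put $\hat x_k=\mathcal{P}(\bar x_k)$ and
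\[
e_k^2=\sum_i\|x_{i,k}-\bar x_k\|^2,\qquad t_k^2=\sum_i\|s_{i,k}-\bar s_k\|^2,\qquad g_k=\|\grad f(\hat x_k)\|.
\]
In this subsection, the constants in $\mathcal{O}(\cdot)$ depend only on $n$, $\sigma_2$ and $L$.

\begin{theorem}\label{converge}
Let Assumption~\ref{assume} hold, and let $d$, $r$ and $N$ be as in Corollary~\ref{threshold}(a). There is $\alpha_0=\alpha_0(n,\sigma_2,L)>0$ such that the following holds whenever $\nu=\sqrt{dr}/q\le\alpha\le\alpha_0$. All iterates of Algorithm~\ref{alg} lie on $\St(d,r)$, and each message takes $N+\mathcal{O}(1)$ bits per entry in expectation. With $\Phi=f(x_0)-f^*+1$,
\[
\frac1K\sum_{k=0}^{K-1}\E[g_k^2]=\mathcal{O}\Big(\frac\Phi{\alpha K}+\frac{dr}{\alpha\,4^N}\Big),\qquad\frac1K\sum_{k=0}^{K-1}\E[e_k^2]=\mathcal{O}\Big(\frac{\alpha^2\Phi}K+\frac{dr}{4^N}\Big).
\]
\end{theorem}
\begin{proof}
Feasibility follows from Corollary~\ref{threshold}(a) and Proposition~\ref{quantizer}. Since $W$ is doubly stochastic, $\bar s_k=\frac1n\sum_i\grad f_i(x_{i,k})$. The gradients are bounded, so $t_{k+1}\le\sigma_2t_k+\mathcal{O}(1)$. Thus all trackers are $\mathcal{O}(1)$, which gives the message length. The matrix $\bar x_k-\hat x_k$ is normal at $\hat x_k$ and has norm at most $e_k$. In particular, $\|\bar s_k-\grad f(\hat x_k)\|=\mathcal{O}(e_k)$.

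Let $\Pi$ be the projection onto $T_{\hat x_k}\M$, and put $b_k=e_k+\alpha t_k+\alpha g_k$. While $e_k$ and $\alpha$ are small, (\ref{polar}) gives
\begin{equation}
x_{i,k+1}=\hat x_k+\Pi\Big(\sum_jW_{ij}x_{j,k}-\bar x_k-\alpha s_{i,k}\Big)+\xi_{i,k}+\mathcal{O}(b_k^2).
\label{step}
\end{equation}
By Proposition~\ref{quantizer}, the quantization error $\xi_{i,k}$ has norm at most $\nu$, and its conditional mean has norm at most $\nu^2$. Hence $e_{k+1}\le\sigma_2e_k+\alpha t_k+\mathcal{O}(b_k^2+\nu)$. Starting from $e_0=0$, induction shows that $e_k$ and $b_k$ are $\mathcal{O}(\alpha)$ for small $\alpha_0$. So all projections are well defined and (\ref{step}) holds for every $k$. It also gives $\|x_{i,k+1}-x_{i,k}\|=\mathcal{O}(b_k+\nu)$. Consequently,
\[
e_{k+1}\le\tfrac{1+\sigma_2}2e_k+\mathcal{O}(\alpha t_k+\alpha^2g_k+\nu),\qquad t_{k+1}\le\tfrac{1+\sigma_2}2t_k+\mathcal{O}(e_k+\alpha g_k+\nu).
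\]
Take $\ell^2$ norms over $0\le k<K$, and substitute the second bound into the first. For small $\alpha_0$, this gives
\begin{equation}
\sum_{k<K}(e_k^2+\alpha^2t_k^2)=\mathcal{O}\Big(\alpha^2+\alpha^4\sum_{k<K}g_k^2+K\nu^2\Big).
\label{sums}
\end{equation}
Averaging (\ref{step}) and applying (\ref{polar}) again yields $\hat x_{k+1}=\hat x_k-\alpha\Pi\bar s_k+\Pi\bar\xi_k+\mathcal{O}(b_k^2+\nu^2)$. By (\ref{descent}), conditionally on the past,
\[
\E[f(\hat x_{k+1})]\le f(\hat x_k)-\frac\alpha2g_k^2+\mathcal{O}(e_k^2+\alpha^2t_k^2+\nu^2).
\]
Sum over $k$, insert (\ref{sums}), and absorb the term with $\alpha^4$. This proves the first estimate. The second then follows from (\ref{sums}).
\end{proof}

\section{Conclusion}

The freedom to round each entry up or down is worth about $D/p$ additional bits of feasibility on a submanifold of codimension $p$ in $\R^D$. On the Stiefel manifold, the orthogonality error takes discrete values. This gain therefore becomes exact feasibility once the bit-width falls below $2d/(r+1)$, and gradient tracking can then run on quantized iterates that lie on the manifold.

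Two questions remain open. The restrictions $r\le d^{1/12}$ and $p\le D^{1/6}$ come from our local estimates, and we do not expect them to be necessary. We also do not know how much of the gain can be obtained in polynomial time.

\end{document}
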